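# Dual Coordinate Descent for Large Margin Structured Prediction Converges in $O(1/\epsilon)$ Expected Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

DCD-SSVM and DCD-Light train the L2-Loss Structural Support Vector Machine (SSVM) by updating one dual variable at a time over shuffled examples and shuffled working sets. Chang and Yih (2013) gave a bound of $O(\epsilon^{-2}\log(1/\epsilon))$ iterations for DCD-SSVM and asked for a tighter analysis.

In this paper, we prove that both algorithms, unmodified, reach dual error $\epsilon$ in $O(1/\epsilon)$ expected iterations. We assume exact inference and a working set threshold $\delta$ at most proportional to $\epsilon$. The bound involves no error-bound constant, and its leading term counts only the examples whose worst structures are nearly tied at the optimum. The same runs also converge linearly, with a data-dependent constant, and the expected number of additions to the working sets is $O(1/\delta)$ rather than $O(1/\delta^2)$. Our lower bounds match the $1/\epsilon$ and $1/\delta$ terms up to a logarithmic factor and a ratio of feature norms. Both factors disappear from the $1/\epsilon$ term if examples are sampled independently and zero variables are pruned.

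## 1 Introduction

Training a structured predictor is usually dominated by inference, so the number of inference calls is a natural measure of an SSVM solver. The dual coordinate descent (DCD) algorithms of Chang and Yih (2013) are economical in this respect. They need no learning rate, every update has a closed form, and structures found earlier are reused without further inference.

Their guarantees, however, are weaker than those of block-coordinate Frank-Wolfe (BCFW), which has an $O(1/\epsilon)$ rate (Lacoste-Julien et al., 2013). Three obstacles separate the two analyses. First, a Frank-Wolfe step shrinks all old variables of an example at once, whereas DCD must correct them one by one in a growing working set. Second, DCD visits examples without replacement. Finally, the effect of a visit is a discontinuous function of the weight vector, so the usual stability arguments do not apply.

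In this paper, we show that the two shuffles already present in the algorithms overcome these obstacles. Under the assumptions stated in the abstract, our contributions are as follows. Firstly, we reduce the iteration bound to $O(1/\epsilon)$ in expectation. With the pruning rule used in the original experiments, the bound does not depend on the number of output structures. For a fixed relative accuracy, it grows only polylogarithmically with the number of examples. Secondly, we prove global linear convergence while the working sets change. The rate is explicit when no example has a near tie. Thirdly, we improve the working set bound to $O(1/\delta)$ in expectation, and we prove lower bounds with the same dependence on $\epsilon$ and $\delta$.

Sec. 2 fixes notation and reviews earlier results. Sec. 3 states the theorems, Sec. 4 proves them, and Sec. 5 concludes.

## 2 Background and Related Work

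There are $l$ examples. Example $i$ has a finite set $\mathcal Y_i$ of at least two structures, including the true one $y_i$. Let $\phi_{i,y}$ be the feature vector of $y_i$ minus that of $y$, and let $R=\max\|\phi_{i,y}\|$. The distance from $y_i$ to $y$ is $\Delta_{i,y}\in[0,\Delta]$, with $\Delta_{i,y_i}=0$. We often abbreviate a pair $(i,y)$ by $j$.

### 2.1 Structural SVM

The L2-Loss SSVM minimizes $\frac12\|\mathbf w\|^2+C\sum_i\big(\max_y[\Delta_{i,y}-\mathbf w^T\phi_{i,y}]\big)^2$. For dual variables $\alpha\ge0$, put $s_i=\sum_y\alpha_{i,y}$. With $\mathbf e_i$ the $i$-th unit vector of $\mathbb R^l$, define

$$a_{i,y}=\Big(\phi_{i,y},\frac{\mathbf e_i}{\sqrt{2C}}\Big),\qquad z(\alpha)=\sum_j\alpha_ja_j=\Big(\mathbf w,\frac{s}{\sqrt{2C}}\Big),\qquad g_j(x)=\langle a_j,x\rangle-\Delta_j .$$

The dual problem is to minimize $F(\alpha)=\frac12\|z(\alpha)\|^2-\sum_j\Delta_j\alpha_j$ over $\alpha\ge0$. Its partial derivatives are $g_j(z(\alpha))$.

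All optimal $\alpha^*$ share the same $z^*=z(\alpha^*)$, and hence the same $\mathbf w^*$ and $s^*$. The numbers $\sigma_j=g_j(z^*)$ satisfy $\sigma_j\ge0$ and $\sigma_j\alpha_j^*=0$. Expanding $F$ around $\alpha^*$ gives the *dual error*

$$h(\alpha):=F(\alpha)-F(\alpha^*)=\tfrac12\|z(\alpha)-z^*\|^2+\sum_j\sigma_j\alpha_j. \tag{1}$$

In particular, $h(\alpha)\le\epsilon$ implies $\|\mathbf w-\mathbf w^*\|^2\le2\epsilon$.

Let $\xi_i=s_i^*/(2C)$. The optimality conditions show that $\xi_i=\max_y[\Delta_{i,y}-\mathbf w^{*T}\phi_{i,y}]$, the optimal slack. Let $h_0=h(0)$. Eq. (1), the inequality $F\ge\sum_i(s_i^2/(4C)-\Delta s_i)\ge-Cl\Delta^2$ and Cauchy-Schwarz give

$$C\sum_i\xi_i^2\le h_0\le Cl\Delta^2,\qquad \|\alpha^*\|_1\le2Cl\Delta. \tag{2}$$

### 2.2 The DCD Algorithms

An *update* of $j$ computes $d=\max\{-g_j(z)/\|a_j\|^2,-\alpha_j\}$, adds $d$ to $\alpha_j$, and adds $da_j$ to $z$. UPDATEWEIGHT$(i)$ updates each member of the working set $\mathcal W_i$ once. It takes the newest member first and the others in random order.

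> **Algorithm 1** (Chang and Yih, 2013). DCD-SSVM; the case $r=0$ is DCD-Light.
>
> Start from $\alpha=0$ and empty working sets. In each iteration:
> 1. Repeat $r$ times: shuffle the examples and call UPDATEWEIGHT on each.
> 2. Shuffle the examples, and for each example $i$:
>    - find $\bar y\in\arg\min_y g_{i,y}(z)$ by loss-augmented inference;
>    - if $-g_{i,\bar y}(z)\ge\delta$, set $\mathcal W_i\leftarrow\mathcal W_i\cup\{\bar y\}$;
>    - call UPDATEWEIGHT$(i)$.

We call Step 2 an *inference pass*, and its three lines a *visit* to $i$. Throughout, inference is exact with a fixed tie-breaking rule, and all shuffles are uniform and independent. A *zero update* is one that leaves its variable at zero. Under *pruning*, which Chang and Yih use in their experiments, a zero update removes the structure from its working set.

### 2.3 Existing Convergence Results

**DCD and related methods** Chang and Yih (2013) bound the number of additions to the working sets by $O((1+2CR^2)l\Delta^2/\delta^2)$. They combine this with linear convergence on *fixed* working sets (Luo and Tseng, 1993; Wang and Lin, 2014) to state their $O(\epsilon^{-2}\log(1/\epsilon))$ bound. The update itself is that of Hildreth (1957). Project and Forget (Sonthalia and Gilbert, 2022) pairs it with an oracle and pruning, and has an asymptotic linear rate.

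**Other SSVM solvers** For the L1-Loss, 1-slack cutting planes (Joachims et al., 2009), BCFW and proximal dual coordinate ascent (Shalev-Shwartz and Zhang, 2012) have $O(1/\epsilon)$ rates. The last two sample examples independently. The bounds of Beck et al. (2015) for cyclic or permuted order lose a factor that grows with the number of blocks. Osokin et al. (2016) obtain a linear decrease for block pairwise steps only when no block would make a drop step. Faster worst-case rates are available with stronger oracles than one maximization (Zhang et al., 2010; Pillutla et al., 2018).

**Random permutations** Li and Sun (2026) prove that permuted coordinate descent matches independent sampling on unconstrained, smooth, strongly convex problems. They compare one sweep with a Moreau envelope, and our function $M_W$ below is a constrained counterpart of their envelope gap. Their theorem does not cover clipped updates or coordinates supplied by an oracle.

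## 3 Convergence Analysis

We consider in turn the growth of the working sets, the convergence rate, and lower bounds. Let

$$\rho^2=R^2+\frac1{2C},\qquad \kappa=2C\rho^2,\qquad \rho_i=\max_y\|a_{i,y}\|,\qquad \omega=\max_{i,\ y\ne y_i}\frac{\rho_i}{\|a_{i,y}\|}.$$

We always have $1\le\omega\le\sqrt\kappa$. Also $\omega=1$ if, within each example, the wrong structures have equal $\|\phi_{i,y}\|$. Put $\Lambda_0=\log(e+l)$, and

$$\Lambda=\Lambda_0\ \text{ with pruning},\qquad \Lambda=\log\Big(e+\sum_i|\mathcal Y_i|\Big)\ \text{ without pruning}.$$

From here on, $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ hide only absolute constants in displayed bounds and proofs. All results hold for every $r\ge0$.

### 3.1 Working Sets

**Theorem 1.** *Let $\delta>0$. Over an unlimited run of Algorithm 1, the expected number of additions to the working sets is*

$$O\Big(\sqrt{\omega\Lambda}\,\frac{\kappa l\Delta}{\delta}+l\,\omega\Lambda(\kappa+\Lambda_0)\log\big(e+\tfrac\Delta\delta\big)\Big).$$

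### 3.2 Convergence Rates

In this subsection we assume

$$0<\epsilon<h_0,\qquad 0\le\delta\le\frac{\epsilon}{4Cl\Delta}. \tag{3}$$

Let $T_\epsilon$ be the number of iterations until $h(\alpha)\le\epsilon$. Since $F$ never increases, the error stays at most $\epsilon$ afterwards. Our first result removes the restriction to fixed working sets from Theorem 2 of Chang and Yih.

**Theorem 2.** *There is a finite $B_*$, depending only on the training data and $C$, such that under Eq. (3),*

$$\mathbb E\,T_\epsilon=O\Big(\omega\Lambda(\rho^2B_*+\Lambda_0)\log\frac{eh_0}{\epsilon}\Big).$$

The constant $B_*$ comes from Hoffman's bound and may be very large. Our main theorem needs no such constant. For $\gamma\in(0,1]$, call example $i$ *$\gamma$-tied* if at least two structures satisfy

$$\Delta_{i,y}-\mathbf w^{*T}\phi_{i,y}>(1-\gamma)\xi_i,$$

that is, $\sigma_{i,y}<\gamma\xi_i$. Let $L_\gamma=C\sum_{i\ \gamma\text{-tied}}\xi_i^2$ be the optimal training loss on these examples. By Eq. (2), $L_\gamma\le h_0$.

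**Theorem 3.** *Under Eq. (3), for every $\gamma\in(0,1]$,*

$$\mathbb E\,T_\epsilon=O\Big(\omega\Lambda\Big[\frac{\kappa L_\gamma}{\epsilon}+\Big(\frac\kappa\gamma+\Lambda_0\Big)\log\frac{eh_0}{\epsilon}\Big]\Big).$$

*In particular, $\mathbb E\,T_\epsilon=O\big(\omega\Lambda(\kappa+\Lambda_0)\,h_0/\epsilon\big)$.*

The algorithm does not need to know $\gamma$. If no example is $\gamma$-tied, the theorem gives an explicit linear rate. The sampling scheme of BCFW yields a smaller leading term.

**Theorem 4.** *Use pruning, and draw the example of each visit uniformly and independently. Under Eq. (3), for every $\gamma\in(0,1]$, the expected number of inference calls until $h(\alpha)\le\epsilon$ is*

$$O\Big(l\Big[\frac{\kappa L_\gamma}{\epsilon}+\frac{\kappa\Lambda_0}{\gamma}\log\frac{eh_0}{\epsilon}\Big]\Big).$$

*It is also $O\big(l(1+\rho^2B_*\Lambda_0)\log(eh_0/\epsilon)\big)$.*

For comparison, the leading term of the standard BCFW bound for the L1-Loss is $C^2R^2l/\epsilon$ passes in our scaling, so every example contributes $C^2R^2/\epsilon$. In Theorem 4, example $i$ contributes $C\kappa\xi_i^2/\epsilon$, and only if it is tied. To our knowledge, no earlier SSVM analysis combines such a bound with global linear convergence.

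### 3.3 Lower Bounds

**Theorem 5.** *Let $2CR^2\ge1$ and $\Delta>0$, and let $T\ge2CR^2$ be an integer. For every $l$ there is a problem with $\omega=1$ on which every $\alpha\ge0$ with at most $lT$ nonzero entries has*

$$h(\alpha)\ge\frac{\kappa\,Cl\Delta^2}{12\,T}.$$

*Moreover, for every $0<\delta\le\Delta/100$, Algorithm 1 almost surely makes $\Omega(\kappa l\Delta/\delta)$ additions on one such problem.*

Recall that $L_\gamma\le Cl\Delta^2$. In the worst case, therefore, the $1/\epsilon$ term of Theorem 4 is optimal up to an absolute constant among methods that create at most one nonzero dual variable per inference call. The leading terms of Theorems 3 and 1 are optimal up to the factors $\omega\Lambda$ and $\sqrt{\omega\Lambda}$.

## 4 Proofs

We analyze one update, one working set, one visit and one pass, in this order. Two published results are used.

- **Efron-Stein inequality** (Boucheron et al., 2013, Sec. 3.1). Let $X$ be a square-integrable vector-valued function of independent variables, and let $X_j$ be a function of all but the $j$-th. Then $\mathbb E\|X-\mathbb EX\|^2\le\sum_j\mathbb E\|X-X_j\|^2$. The vector form follows by summing over coordinates.
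- **Hoffman's bound** (Hoffman, 1952). The distance from a point to a nonempty polyhedron is at most a constant times the norm of its constraint violations. The constant depends only on the linear system and the norms.

We also use an elementary fact. Let $\theta$ be uniform on $[0,b]$ with $b\le1$, let $\theta_m=2^{-m}\theta$, and let $f\ge0$. Then

$$\sum_{m\ge1}\mathbb E[\theta_mf(\theta_m)]=\int_0^b f(t)\sum_{m\ge1:\ 2^mt\le b}\frac{2^mt}{b}\,dt\le2\int_0^1f(t)\,dt. \tag{4}$$

### 4.1 One Update

Fix $\alpha$. Define the *gain*

$$G_j(x)=\max_{d\ge-\alpha_j}\Big\{-d\,g_j(x)-\tfrac12d^2\|a_j\|^2\Big\},$$

and let $d_j(x)$ be the maximizer. As long as $\alpha_j$ has not been changed, updating $j$ at a point $z$ moves it to $z+d_j(z)a_j$ and lowers $F$ by $G_j(z)$.

**Lemma 1.** *The following hold for all points $x,x',z$.*

*(a) $G_j$ is convex, $G_j(x)\ge\frac12\|d_j(x)a_j\|^2$, and $G_j(x')\le2G_j(x)+\|x-x'\|^2$.*

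*(b) The map $z\mapsto z+d_j(z)a_j$ is nonexpansive.*

*(c) With $d=d_j(z)$,*
$$\|z+da_j-x\|^2-\|z-x\|^2=-2G_j(z)-2d\,g_j(x)\le2G_j(x).$$

*(d) If $d_j(x)>-\alpha_j$, then $|g_j(x)|=\|a_j\|\sqrt{2G_j(x)}$. Otherwise $g_j(x)\ge0$ and $\alpha_jg_j(x)\le2G_j(x)$.*

*Proof.* (a) $G_j$ is a maximum of affine functions. The lower bound follows from strong concavity in $d$ and the feasibility of $d=0$. For feasible $d$,

$$-d\,g_j(x')-\tfrac12d^2\|a_j\|^2\le-d\,g_j(x)-\tfrac14d^2\|a_j\|^2+\|x-x'\|^2 .$$

The first two terms on the right are twice the objective at the feasible value $d/2$.

(b) The map acts along $a_j$ as $t\mapsto\max\{c_1,t-c_2\}$ for constants $c_1,c_2$, and is the identity on the orthogonal complement.

(c) The equality follows by expanding the square. For the inequality, $-d\,g_j(x)\le G_j(x)+\frac12d^2\|a_j\|^2\le G_j(x)+G_j(z)$.

(d) In the first case $G_j(x)=g_j(x)^2/(2\|a_j\|^2)$. In the second, $g_j(x)\ge\alpha_j\|a_j\|^2$ and $G_j(x)=\alpha_jg_j(x)-\frac12\alpha_j^2\|a_j\|^2$. ∎

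For a set $W$ of variables, define

$$M_W(z)=\min_x\Big\{\tfrac12\|x-z\|^2+\sum_{j\in W}G_j(x)\Big\}.$$

Evaluating at the minimizer for $z$, and using Lemma 1(a), gives

$$M_W(z')\le2M_W(z)+\|z-z'\|^2,\qquad G_j(z)\le2M_W(z)\quad(j\in W). \tag{5}$$

**Lemma 2.** *Suppose that updating distinct members of $W$, in any order, moves $z$ to $z+u$. Then $\|u\|^2\le8M_W(z)$, and for every $x$,*

$$\|z+u-x\|^2\le\|z-x\|^2+8M_W(z)+2M_W(x).$$

*Proof.* By Lemma 1(c), every $\hat x$ satisfies $\|z+u-\hat x\|^2\le\|z-\hat x\|^2+2\sum_{j\in W}G_j(\hat x)$. If $\hat x$ attains $M_W(z)$, then both $z$ and $z+u$ lie within $\sqrt{2M_W(z)}$ of it. This proves the first claim. If $\hat x$ attains $M_W(x)$, then

$$\|z+u-x\|^2-\|z-x\|^2\le2\sum_{j\in W}G_j(\hat x)+2\langle u,\hat x-x\rangle\le2M_W(x)+\|u\|^2 .\qquad∎$$

### 4.2 One Working Set

The next lemma finds a single nearby point at which all members of a working set have small total gain. It pays for the number of zero updates, and not for the size of the set. The leave-one-out comparison in the proof is the device of algorithmic stability (Bousquet and Elisseeff, 2002).

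**Lemma 3.** *Update the members of $W$ once each, in uniformly random order, starting at $z$. Let $p$ be the expected total gain and $k$ the expected number of zero updates. Then some point $\hat x$ satisfies*

$$\sum_{j\in W}G_j(\hat x)\le4p,\qquad \|\hat x-z\|^2\lesssim p\log(e+k).$$

*Proof.* Update $j$ at time $\tau_j$, where the $\tau_j$ are independent and uniform on $[0,1]$. Let $z(t)$ be the point at time $t$, let $u_j$ be the step of $j$, and let $z^{-j}(t)$ be the run that skips $j$. By Lemma 1(a,b),

$$\|z(t)-z^{-j}(t)\|\le\|u_j\|,\qquad \sum_j\mathbb E\|u_j\|^2\le2p .$$

Take an independent $\theta$, uniform on $[0,1]$, and put $X=z(\theta)$ and $X_j=z^{-j}(\theta)$. Then $X_j$ has the law of $z^{-j}(\tau_j)$, the point at which $j$ is updated. Hence $\sum_j\mathbb EG_j(X_j)=p$, and the set $\mathcal K=\{j:d_j(X_j)=-\alpha_j\}$ has expected size $k$. Lemma 1(a) gives $\sum_j\mathbb EG_j(X)\le4p$.

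We take $\hat x=\mathbb EX$. By convexity, it remains to bound $\mathcal E=\mathbb E\|X-z\|^2$. Write $M=M_W(z)$, and note that $M\le4p+\mathcal E/2$.

*Comparing with an early time.* Let $N=\lceil\log_2(1+k)\rceil$, $\theta_m=2^{-m}\theta$ and $f(t)=\sum_j\mathbb EG_j(z^{-j}(t))$. Then $\int_0^1f=p$. For fixed $t<t'$, Lemma 1(c) with $x=z(t)$ gives

$$\mathbb E\|z(t')-z(t)\|^2\le2\sum_j\mathbb E\big[\mathbf 1\{t<\tau_j\le t'\}\,G_j(z(t))\big]=2(t'-t)f(t).$$

Apply this to the intervals $(\theta_m,\theta_{m-1}]$ for $1\le m\le N$. Cauchy-Schwarz and Eq. (4) yield $\mathbb E\|X-z(\theta_N)\|^2\le4Np$.

Let $\tilde z$ be an independent run, with times $\tilde\tau_j$, steps $\tilde u_j=\tilde d_ja_j$ and gains $\tilde G_j$. Conditioning on $\theta$, the Efron-Stein inequality gives $\mathbb E\|z(\theta_N)-\tilde z(\theta_N)\|^2\le4p$. Therefore

$$\mathbb E\|X-\tilde z(\theta_N)\|^2\le8(N+1)p .$$

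*Returning to time zero.* Summing the identity of Lemma 1(c) along $\tilde z$, with $x=X$, gives

$$\|z-X\|^2=\|\tilde z(\theta_N)-X\|^2+2\sum_{j:\ \tilde\tau_j\le\theta_N}\big(\tilde G_j+\tilde d_j\,g_j(X)\big). \tag{6}$$

We claim that

$$\tilde d_j\,g_j(X)\le\|\tilde u_j\|\Big(\|u_j\|+\sqrt{2G_j(X_j)}+2\sqrt{8M}\,\mathbf 1\{j\in\mathcal K\}\Big).$$

If $j\notin\mathcal K$ or $\tilde d_j\le0$, this follows from $|g_j(X)-g_j(X_j)|\le\|a_j\|\|u_j\|$ and Lemma 1(d). In the remaining case $\tilde d_j>0$, so $g_j$ vanishes at $\tilde z(\tilde\tau_j)$. By Lemma 2, that point and $X$ both lie within $\sqrt{8M}$ of $z$. This proves the claim.

The times $\tilde\tau_j$ are independent of $\mathcal K$, and $\theta_N\le2^{-N}$. So the expected number of $j\in\mathcal K$ in the sum of Eq. (6) is at most $2^{-N}k\le1$. Taking expectations and using Cauchy-Schwarz,

$$\mathcal E\le8(N+1)p+2\big(p+2p+2p+8\sqrt{pM}\big).$$

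Since $16\sqrt{pM}\le M+64p\le68p+\mathcal E/2$, we obtain $\mathcal E\le(16N+172)p$. ∎

### 4.3 One Visit

Fix an example $i$, its current variables and its working set $W$. For a visit started at a point $z$, let $p_i(z)$ be the expected total gain and $k_i(z)$ the expected number of zero updates. Put

$$q_i(z)=p_i(z)\log(e+k_i(z)).$$

For an optimal $\alpha^*$, define

$$D_i=\sum_y|\alpha_{i,y}-\alpha^*_{i,y}|,\qquad \Gamma_i(x)=\sum_y(\alpha_{i,y}-\alpha^*_{i,y})\,g_{i,y}(x).$$

The function $\Gamma_i$ is affine, and its gradient $b_i$ has norm at most $\rho D_i$. Expanding the squares shows that, for every $x$,

$$\sum_i\Gamma_i(x)=h(\alpha)-\tfrac12\|x-z(\alpha)\|^2+\tfrac12\|x-z^*\|^2 . \tag{7}$$

**Lemma 4.** *There is an absolute constant $c$ with the following properties. Let $z$ satisfy $g_{i,y_i}(z)\ge0$, as every iterate does.*

*(a) Every outcome $z^+$ of a visit started at $z$ satisfies, for every $x$,*
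$$\|z^+-x\|^2\le\|z-x\|^2+c\,\omega\big(q_i(z)+q_i(x)\big).$$

*(b) $\Gamma_i(z)\le\delta s_i^*+c\big(\rho D_i\sqrt{q_i(z)}+p_i(z)\big)$.*

*Proof.* Let $v(x)=\max_y(-g_{i,y}(x))$ and $V(x)=\max\{v(x)-\delta,0\}/\rho_i$. We first show that, at every point $z$,

$$M_W(z)+V(z)^2\lesssim q_i(z). \tag{8}$$

Let $W^+\supseteq W$ be the working set after the threshold test. If $V(z)>0$, then $\bar y\in W^+$. So Eq. (8) is trivial when $W^+$ is empty. Otherwise, let $j_0$ be the newest member of $W^+$. Its gain is $G_{j_0}(z)\le p_i(z)$, so its step has squared norm at most $2p_i(z)$. Lemma 3, applied to the remaining updates, gives a point $\hat x$ with

$$\sum_{j\in W^+\setminus\{j_0\}}G_j(\hat x)\le4p_i(z),\qquad \|\hat x-z\|^2\lesssim q_i(z). \tag{9}$$

By Lemma 1(a), $G_{j_0}(\hat x)\lesssim q_i(z)$. Hence $M_W(z)\le M_{W^+}(z)\lesssim q_i(z)$. If $V(z)>0$, then $V(z)^2\le2G_{i,\bar y}(z)\le4M_{W^+}(z)$ by Eq. (5). This proves Eq. (8).

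(a) If a new structure $\bar y$ is added, let $u=da_{i,\bar y}$ be its step. Otherwise let $u=0$. When $u\ne0$, we have $d>0$, $\bar y\ne y_i$ and $g_{i,\bar y}(z)\le-\delta$. Thus

$$\|z+u-x\|^2-\|z-x\|^2\le2d\,(v(x)-\delta)+\|u\|^2\le2\omega\|u\|V(x)+\|u\|^2 .$$

The other updates act on distinct members of $W$. By Lemma 2, they add at most $8M_W(z+u)+2M_W(x)$. Now use $\|u\|^2\le2p_i(z)$, Eq. (5), and Eq. (8) at both $z$ and $x$.

(b) Let $\eta_j=\alpha_j-\alpha_j^*$. If $\eta_j>0$, then $j\in W$ and $\eta_j\le\alpha_j$. Lemma 1(d) then gives

$$\eta_jg_j(x)\le2G_j(x)+\eta_j\rho\sqrt{2G_j(x)}\qquad\text{for all }x .$$

For $j_0$, use this at $x=z$. For the other $j$, use it at $x=\hat x$, together with $g_j(z)\le g_j(\hat x)+\rho\|\hat x-z\|$. By Eq. (9), the terms with $\eta_j>0$ sum to $O(p_i(z)+\rho D_i\sqrt{q_i(z)})$.

If $\eta_j<0$, then $\eta_jg_j(z)\le|\eta_j|(\delta+\rho V(z))$ and $|\eta_j|\le\alpha_j^*$. These terms sum to at most $\delta s_i^*+\rho D_iV(z)$, and Eq. (8) completes the proof. ∎

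### 4.4 One Inference Pass

Lemma 4(b) controls each $\Gamma_i$ at a different point, whereas Eq. (7) needs a common one. We bridge the two with a second run that exchanges the two halves of the pass. Until half time, each run visits only examples that the other has not touched. This lets Lemma 4(a) keep the runs close without any continuity of the visits.

**Lemma 5.** *Let an inference pass start from $\alpha$. Let $P$ be its expected decrease of $F$, let $\bar k$ be its expected number of zero updates, and put $\lambda=\log(e+\bar k)$. For every optimal $\alpha^*$, with $D^2=\sum_iD_i^2$,*

$$h(\alpha)-\delta\|\alpha^*\|_1\lesssim\rho D\sqrt{\omega\lambda P}+\omega\lambda\Lambda_0P .$$

*Proof.* The variables and working set of example $i$ do not change before its visit. So $p_i,k_i,q_i$ and $\Gamma_i$ are fixed functions in this proof. Generate the shuffles inside the visits from independent random priorities on the structures.

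Let the run $z(t)$ visit $i$ at time $\tau_i$, where the $\tau_i$ are independent and uniform on $[0,1]$. Let the run $z'(t)$ use the same priorities and the times $\tau_i'=\tau_i+\frac12\bmod1$. The two runs have the same law. Let $Z_i$ and $Z_i'$ be the points at which they start the visit to $i$, and let $z^{-i}$ be the first run with $i$ skipped.

Take an independent $\theta$, uniform on $[0,\frac12]$. Put $N=\lceil\log_2l\rceil$, $\theta_m=2^{-m}\theta$ for $0\le m\le N$, and $\theta_{N+1}=0$.

*Step 1: counting.* Form a random list of pairs $(i,x)$ of three kinds:

1. $(i,Z_i)$ and $(i,Z_i')$, for all $i$;
2. $(i,z'(\tau_i))$ if $\tau_i\le\frac12$, and $(i,z(\tau_i'))$ if $\tau_i'\le\frac12$;
3. $(i,z(\theta_m))$ if $\theta_m<\tau_i\le\theta_{m-1}$, for $1\le m\le N+1$.

For nonnegative functions $f_i$, let

$$f(t)=\sum_i\mathbb Ef_i(z^{-i}(t)),\qquad \bar f=\int_0^1f=\sum_i\mathbb Ef_i(Z_i).$$

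We claim that the sum of $f_i(x)$ over the list has expectation at most $7\bar f$.

The first kind contributes $2\bar f$. In the second kind, the run being evaluated has not yet visited $i$. It therefore agrees with its version that skips $i$, which is independent of $\tau_i$. This kind contributes $2\int_0^{1/2}f\le2\bar f$. The third kind contributes

$$\sum_{m=1}^N\mathbb E[\theta_mf(\theta_m)]+\mathbb E[\theta_N]f(0).$$

The sum is at most $2\bar f$ by Eq. (4). The last term is at most $f(0)/l$, which is at most $\bar f$ because each example comes first with probability $1/l$. This proves the claim.

Let $\hat P$, $\hat K$ and $S$ be the sums of $p_i(x)$, $k_i(x)$ and $q_i(x)$ over the list. Then $\mathbb E\hat P\le7P$, $\mathbb E\hat K\le7\bar k$ and $S\le\hat P\log(e+\hat K)$. The function $\log^2(e+t)$ is concave on $t\ge0$. So for every random variable $U\ge0$, the inequalities of Hölder and Jensen give

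$$\mathbb E[\sqrt S\,U]\le(\mathbb E\hat P)^{1/2}\big(\mathbb E\log^2(e+\hat K)\big)^{1/4}(\mathbb EU^4)^{1/4}\lesssim\sqrt{\lambda P}\,(\mathbb EU^4)^{1/4}. \tag{10}$$

*Step 2: distances.* Almost surely, the two runs never move at the same time. At each move up to time $\theta$, apply Lemma 4(a) with $x$ equal to the current point of the other run. Summing gives

$$\|z(\theta)-z'(\theta)\|^2\lesssim\omega S. \tag{11}$$

Next, apply Lemma 4(a) to the first run on each interval $(\theta_m,\theta_{m-1}]$, with $x=z(\theta_m)$. This gives $\sum_m\|z(\theta_{m-1})-z(\theta_m)\|^2\lesssim\omega S$, and hence $\|z(\theta)-z(0)\|^2\lesssim\omega(N+1)S$. By Eq. (10) with $U=1$, the point $\bar x=\mathbb Ez(\theta)$ satisfies

$$\|\bar x-z(0)\|^2\le\big(\mathbb E\|z(\theta)-z(0)\|\big)^2\lesssim\omega\lambda\Lambda_0P. \tag{12}$$

*Step 3: the common point.* Let $\chi_i=1$ if $\tau_i\le\frac12$, and $\chi_i=-1$ otherwise. These are independent fair signs. Both $\mathbb E[Z_i\mid\chi_i=1]$ and $\mathbb E[z(\theta)\mid\chi_i=-1]$ equal $x_i:=\mathbb Ez^{-i}(\theta)$. Exchanging the two runs flips every sign, so

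$$\bar x-x_i=\mathbb E[\chi_iz(\theta)]=\tfrac12\mathbb E\big[\chi_i(z(\theta)-z'(\theta))\big].$$

Since $\Gamma_i$ is affine,

$$\sum_i\Gamma_i(\bar x)=\sum_i\mathbb E[\Gamma_i(Z_i)\mid\chi_i=1]+\tfrac12\,\mathbb E\Big\langle\sum_i\chi_ib_i,\ z(\theta)-z'(\theta)\Big\rangle .$$

By Lemma 4(b) and Cauchy-Schwarz, the first term is at most $\delta\|\alpha^*\|_1+2c(\rho D\,\mathbb E\sqrt S+P)$. For the second term, note that

$$\mathbb E\Big\|\sum_i\chi_ib_i\Big\|^4=\Big(\sum_i\|b_i\|^2\Big)^2+4\sum_{i<i'}\langle b_i,b_{i'}\rangle^2\le3\rho^4D^4 .$$

Eqs. (10) and (11) now give

$$\sum_i\Gamma_i(\bar x)-\delta\|\alpha^*\|_1\lesssim\rho D\sqrt{\omega\lambda P}+P .$$

Finally, Eq. (7) gives $h(\alpha)\le\sum_i\Gamma_i(\bar x)+\frac12\|\bar x-z(0)\|^2$. Combining this with Eq. (12) proves the lemma. ∎

### 4.5 From Passes to Rates

We next bound $D_i$. Separating well-behaved examples from the rest follows the refined binary analysis of Shalev-Shwartz and Zhang (2013). Gladin and Ibodova (2026) also turn optimal gradient margins into quadratic growth, for box-constrained SVM duals.

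**Lemma 6.** *There are constants $A_i\ge0$ and $B$ with the following property. Every $\alpha\ge0$ with $h(\alpha)\le h_0$ admits an optimal $\alpha^*$ and numbers $\beta_i\ge0$ such that*

$$D_i^2\le A_i+\beta_i,\qquad \sum_i\beta_i\le B\,h(\alpha).$$

*With $A=\sum_iA_i$, one can take either (i) $A=0$ and a finite $B=B_*$, or (ii) $\rho^2A=16\kappa L_\gamma$ and $\rho^2B=20\kappa/\gamma$, for any $\gamma\in(0,1]$.*

*Proof.* (i) By Eq. (1), the optimal set is the polyhedron $\{\alpha\ge0:z(\alpha)=z^*,\ \sum_j\sigma_j\alpha_j=0\}$. Hoffman's bound gives a constant $H$ and an optimal $\alpha^*$ with

$$\sum_iD_i^2\le H\Big(\|z(\alpha)-z^*\|^2+\Big(\sum_j\sigma_j\alpha_j\Big)^2\Big)\le H(2+h_0)\,h(\alpha).$$

(ii) Take any optimal $\alpha^*$, and let $t_i=|s_i-s_i^*|$. We always have $D_i\le2s_i^*+t_i$, so $D_i^2\le32C^2\xi_i^2+2t_i^2$. We use this bound if $i$ is $\gamma$-tied or $\xi_i=0$.

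Otherwise, exactly one structure $y^\circ$ has $\sigma_{i,y^\circ}<\gamma\xi_i$, and it carries all of $s_i^*$. Let $\mu=\sum_{y\ne y^\circ}\alpha_{i,y}$. Then

$$D_i\le t_i+2\mu,\qquad \mu s_i^*=2C\mu\xi_i\le\frac{2C}{\gamma}\sum_y\sigma_{i,y}\alpha_{i,y}.$$

From $\mu\le s_i^*+t_i$ we get $\mu^2\le2\mu s_i^*+t_i^2$. Hence

$$D_i^2\le\beta_i:=10t_i^2+\frac{32C}{\gamma}\sum_y\sigma_{i,y}\alpha_{i,y}.$$

Use this formula for $\beta_i$ for all $i$. Set $A_i=32C^2\xi_i^2$ for tied examples and $A_i=0$ for the rest. Since $\sum_it_i^2\le2C\|z(\alpha)-z^*\|^2$, Eq. (1) gives $\sum_i\beta_i\le40C\,h(\alpha)/\gamma$. ∎

The progress in Lemma 5 depends on the number of zero updates, which we control only on average. The last lemma shows that this suffices.

**Lemma 7.** *Let $h_0\ge h_1\ge h_2\ge\dots\ge0$ and $\nu_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, with $h_0>\epsilon$ constant. Let $J$ be the number of $t\ge1$ with $h_t>\epsilon$, and let $J_n=\min\{J,n\}$. Let $\psi(u)=A'/u^2+B'/u$ with $A'\ge0$ and $B'>0$, and let $\varphi$ be positive, convex, decreasing and differentiable. Suppose that*

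$$\mathbb E[h_t-h_{t+1}\mid\mathcal F_t]\ge\frac{\varphi(\nu_t)}{\psi(h_t)}\ \text{ whenever }h_t>\epsilon,\qquad \mathbb E\sum_{t\le J_n}\nu_t\le\bar\nu\,\mathbb EJ_n\ \text{ for all }n .$$

*Then $\varphi(\bar\nu)\,\mathbb EJ\le2A'/\epsilon+B'\log(eh_0/\epsilon)$.*

*Proof.* Let $\Psi(h)=\int_0^h\psi(\max\{u,\epsilon\})\,du$. If $h_t>\epsilon$, then $\Psi(h_t)-\Psi(h_{t+1})\ge\psi(h_t)(h_t-h_{t+1})$. Summing and taking expectations,

$$\mathbb E\sum_{t\le J_n}\varphi(\nu_t)\le\Psi(h_0)\le\frac{2A'}\epsilon+B'\log\frac{eh_0}\epsilon .$$

Bounding $\varphi$ below by its tangent at $\bar\nu$ shows that the left side is at least $\varphi(\bar\nu)\,\mathbb EJ_n$. Let $n\to\infty$. ∎

### 4.6 Proofs of the Theorems

**Proof of Theorems 2 and 3.** Let $h_t$ be the dual error at the start of the $t$-th inference pass. Let $\nu_t$ be the conditional expectation of the number of zero updates in that pass. Step 1 of Algorithm 1 never increases $F$ and adds no structure.

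By Eqs. (2) and (3), $\delta\|\alpha^*\|_1\le\epsilon/2$. If $h_t>\epsilon$, one of the two terms on the right of Lemma 5 is therefore $\Omega(h_t)$. With $D^2\le A+Bh_t$ from Lemma 6, we get

$$\mathbb E[h_t-h_{t+1}\mid\mathcal F_t]\gtrsim\frac{1}{\omega\log(e+\nu_t)}\Big(\frac{\rho^2A}{h_t^2}+\frac{\rho^2B+\Lambda_0}{h_t}\Big)^{-1}.$$

Under pruning, every zero update removes a structure that was added earlier, and a pass adds at most $l$ structures. This is the usual way of counting drop steps (Lacoste-Julien and Jaggi, 2015). It shows that the last hypothesis of Lemma 7 holds with $\bar\nu=l$. Without pruning, it holds with $\bar\nu=\sum_i|\mathcal Y_i|$. Lemma 7 with $\varphi(\nu)=1/\log(e+\nu)$ yields

$$\mathbb EJ\lesssim\omega\Lambda\Big[\frac{\rho^2A}\epsilon+(\rho^2B+\Lambda_0)\log\frac{eh_0}\epsilon\Big].$$

Since $T_\epsilon\le J+1$, choices (i) and (ii) of Lemma 6 give Theorems 2 and 3. For the last claim of Theorem 3, take $\gamma=1$ and use $\log(eh_0/\epsilon)\le h_0/\epsilon$. ∎

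**Proof of Theorem 1.** Let $\epsilon=4\sqrt{\omega\Lambda}\,\delta Cl\Delta$. If $\epsilon\ge h_0$, put $T_\epsilon=0$. Otherwise Eq. (3) holds. The first $T_\epsilon$ iterations make at most $lT_\epsilon$ additions. By Theorem 3 with $\gamma=1$ and Eq. (2), $l\,\mathbb ET_\epsilon$ is within the claimed bound.

An added structure is updated first, so it lowers $F$ by at least $\delta^2/(2\rho^2)$. The number of later additions is thus at most $2\rho^2\epsilon/\delta^2=4\sqrt{\omega\Lambda}\,\kappa l\Delta/\delta$. ∎

**Proof of Theorem 4.** Now $t$ indexes visits. Evaluate $p_i$, $k_i$ and $\lambda_i=\log(e+k_i)$ at the state just before visit $t$, and let $h_t$ be the dual error there. If $h_t>\epsilon$, then Eq. (7) at $x=z(\alpha)$, Lemma 4(b) and Cauchy-Schwarz give

$$h_t\lesssim\rho\Big(\sum_i\lambda_iD_i^2\Big)^{1/2}\Big(\sum_ip_i\Big)^{1/2}+\sum_ip_i .$$

Let $\nu_t=\sum_i(A_i/A+1/l)\,k_i$, where $A_i/A$ is read as zero if $A=0$. We have $\lambda_i\le1+k_i$ and $\lambda_i\le\Lambda_0+k_i/l$. Lemma 6 then gives

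$$\sum_i\lambda_iD_i^2\le(1+\nu_t)(A+\Lambda_0Bh_t).$$

The expected gain of the visit is $\sum_ip_i/l$. Therefore

$$\mathbb E[h_t-h_{t+1}\mid\mathcal F_t]\gtrsim\frac1{l(1+\nu_t)}\Big(\frac{\rho^2A}{h_t^2}+\frac{1+\rho^2B\Lambda_0}{h_t}\Big)^{-1}.$$

For each $i$, the quantity $\mathbb E\sum_{t\le J_n}k_i/l$ is the expected number of zero updates made in visits to $i$ among the first $J_n$ visits. Under pruning, it is at most the expected number of those visits, which is $\mathbb EJ_n/l$. Hence Lemma 7 applies with $\bar\nu=2$ and $\varphi(\nu)=1/(1+\nu)$. The two choices in Lemma 6 give the two bounds. ∎

**Proof of Theorem 5.** We adapt the standard sparsity lower bound on the simplex (Jaggi, 2013). Give each example $2T$ wrong structures, each at distance $\Delta$. Let all their vectors $\phi_{i,y}$ be mutually orthogonal with norm $R$. Then $\omega=1$, and $F$ is a sum over examples.

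Put $\varrho=2CR^2$. Weight on $y_i$ only increases $F$. If example $i$ uses $k\ge1$ wrong structures, its least possible contribution is

$$\min_{s\ge0}\Big\{\Big(\frac{R^2}{2k}+\frac1{4C}\Big)s^2-\Delta s\Big\}=-C\Delta^2\frac{k}{k+\varrho},$$

attained by equal weights. The right side is also correct for $k=0$. Since $k/(k+\varrho)$ is increasing and concave, any $\alpha$ with at most $lT$ nonzero entries has

$$h(\alpha)\ge Cl\Delta^2\Big(\frac{2T}{2T+\varrho}-\frac T{T+\varrho}\Big)\ge\frac{\varrho\,Cl\Delta^2}{6T}\ge\frac{\kappa\,Cl\Delta^2}{12T}.$$

For the second claim, take $T=\lfloor\kappa\Delta/(50\delta)\rfloor$, which is at least $\varrho$. The lower bound above then exceeds $4\delta Cl\Delta$. By Theorem 3, the algorithm almost surely reaches dual error at most $4\delta Cl\Delta$. It must therefore add more than $lT$ structures. ∎

## 5 Conclusion

We have shown that, with exact inference and a threshold at most proportional to $\epsilon$, DCD-SSVM and DCD-Light reach dual error $\epsilon$ in $O(1/\epsilon)$ expected iterations. This dependence on $\epsilon$ is optimal in the worst case. On each fixed problem the algorithms also converge linearly, and for $\delta>0$ they add $O(1/\delta)$ structures in expectation.

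Several questions remain. We do not know whether the factor $\omega\Lambda$ is necessary under shuffling. Our bounds concern the dual objective and the distance to $\mathbf w^*$, and it would be useful to obtain the same constants for the primal objective. Finally, they count inference calls and hold for every $r$, so they do not yet explain the practical benefit of the inference-free passes in DCD-SSVM.
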